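# Abductive and Contrastive Explanations Are Hard for a Single Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Van ter Beek proved that computing explanations of a Bayesian network classifier is NP-hard in the contrastive case and co-NP-hard in the abductive case. His reductions build a new network for each instance. We show that the unrollings of one fixed hidden Markov model suffice, although these networks are trees and inference in them is easy.

We give two such models. The first has three hidden states and three binary sensors, and an instance says which sensor was read at each time and what it showed. The second has a larger constant number of states, tables arbitrarily close to uniform, and one binary sensor that is always read, so that an instance is just a bit string.

For both models, finding any explanation of either type is NP-hard and counting explanations is #P-hard. Listing them in output-polynomial time is impossible unless P = NP. Confirming an explanation is co-NP-complete in the contrastive case and $D^P$-complete in the abductive case. Deciding whether there is one of at most a given size is NP-complete and $\Sigma_2^p$-complete, respectively. With two hidden states and positive sensor probabilities, confirming an explanation and finding a smallest one take polynomial time.

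## Chapter 1. Introduction

A classifier that supports a medical decision is usually built once and then applied to many patients. Consider a disease that passes through three hidden stages and is monitored by a few tests. The probabilities are the same for every patient, and only the record of tests and results changes. A doctor may ask which results guarantee the prediction, or which would have to differ to overturn it. Minimal answers to these questions are called abductive and contrastive explanations.

Van ter Beek [4] showed that, for Bayesian network classifiers, deciding whether a contrastive explanation exists is NP-complete even when inference takes polynomial time. His proof builds a Boolean formula into the graph. He also showed that abductive explanation is co-NP-hard, by a reduction that relies on inference being hard. Neither result covers the doctor's situation, in which the graph is a tree and the probabilities never change.

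We prove hardness in that situation, in two settings.

- **Setting A.** The model is one explicit hidden Markov model with three states and three binary sensors. Exactly one sensor is read at each time, and the instance specifies which.
- **Setting B.** The model is one hidden Markov model with a single binary sensor, which is read at every time. All its probabilities are within a factor $1\pm\varepsilon$ of uniform, for any fixed rational $0<\varepsilon<1$. Its number of states is a large constant.

In both settings we prove hardness of all five problems of [4], for both types of explanation: confirming one, finding any, finding a smallest, counting them and listing them. For the decision versions we prove completeness, up to $\Sigma_2^p$-completeness for smallest abductive explanations. The contrastive problems remain hard when evidence of the other class is supplied, a case left open in Table 5.5 of [4]. In Setting A, existence of a contrastive explanation is also NP-complete, which strengthens Theorem 3 of [4] directly.

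The paper is organised as follows. Chapters 2 and 3 cover earlier work and notation. Chapter 4 constructs the two models and contains the main arguments. Chapters 5 and 6 derive the complexity of contrastive and abductive explanations. Chapter 7 treats two hidden states, and Chapter 8 concludes.

## Chapter 2. Existing work

### 2.1 Explanation

We use the definitions of Ignatiev et al. [8]. Naive Bayes classifiers can be explained in polynomial time [12], and one explanation of a monotone classifier can be found greedily [13]. For neural networks given as input, finding a smallest abductive explanation is $\Sigma_2^p$-hard [3], building on Umans' work on shortest implicants [21]. For unrestricted Bayesian networks, the related problem of MAP-independence is co-NP$^{\mathrm{PP}}$-complete [10].

Another line of work compiles a Bayesian network classifier into a circuit from which explanations can be extracted [19, 22]. Corollary 2 limits what any such compilation can achieve.

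### 2.2 Unknown evidence

Testing a prediction against all values of some evidence variables is a form of inference in credal networks [1]. It is tractable on binary polytrees by the 2U algorithm [7].

The closest hardness result is that of Mauá et al. [14], who prove NP-hardness on trees with a single ternary variable. They use the three states to test an equality through a convex function, and so do we. In their reduction the numbers of a Partition instance are stored in the probability tables. Our tables are fixed, so the instance must be stored in the evidence. This creates the main difficulty of the paper: an explanation is allowed to change the very evidence that describes the instance.

### 2.3 Hidden Markov models and automata

Finding an observation sequence of bounded length with a high posterior is NP-hard when the hidden Markov model is part of the input [11]. Fixed models are known to be hard for other tasks, including sequence annotation [16] and emptiness of probabilistic automata [18]. We know of no earlier hardness result for abductive or contrastive explanations of a fixed hidden Markov model.

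We borrow four devices:

- Three states can track a number and its square, as in Kjos-Hanssen [9].
- Short words in doubling and translation express large integers, as in the subset sum problem for Baumslag–Solitar groups [15].
- Weighted automata can test equality of strings by squaring a difference; see [6].
- Signed weights can be turned into probabilities, following Turakainen [20].

## Chapter 3. Notation

A *model* consists of a finite state set, a prior, a transition table, a table for each of finitely many binary *sensors*, and a table for a binary hypothesis $H$. All entries are rational. Throughout, sensor probabilities lie strictly between 0 and 1, so all evidence has positive probability.

The *unrolling* of length $n$ is the Bayesian network $Z_0\to Z_1\to\dots\to Z_n\to H$ in which each of $Z_1,\dots,Z_n$ also has one child for each sensor. An *instance* consists of $n$ in unary, a set $E$ of sensor nodes, and evidence $e\in\{0,1\}^E$. An assignment $x\in\{0,1\}^E$ has class 1 if $\Pr(H=1,x)>\Pr(H=0,x)$, and class 0 otherwise. No ties occur in our reductions. The forward algorithm computes the class in polynomial time.

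| Term | Meaning |
|---|---|
| $X\subseteq E$ is *flipping* | Changing $e$ on exactly $X$ changes its class. |
| $T\subseteq E$ is *unstable* | $T$ contains a flipping set. |
| $S\subseteq E$ is *sufficient* | $E\setminus S$ is not unstable. |
| Contrastive explanation | An inclusion-minimal unstable set. |
| Abductive explanation | An inclusion-minimal sufficient set. |

For standard complexity classes and their complete problems we refer to [2]. The class $D^P$ consists of the intersections of an NP language with a co-NP language. Deciding whether one formula is satisfiable and another is unsatisfiable is $D^P$-complete [17].

We use many-one reductions for decision problems and Turing reductions for search and counting problems. An algorithm is *output-polynomial* if its running time is polynomial in the combined size of its input and output.

## Chapter 4. Inference & Classification

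We show that classification in each of our two models can test a system of equations.

### 4.1 Systems of equations

**Definition 4.1.** A *system* is a list of linear equations with integer coefficients in variables $x_1,\dots,x_m\in\{0,1\}$, where $m\ge1$, that the zero vector does not solve. We identify a solution with the set of variables that equal 1. The *contrastive explanations* of the system are its minimal solutions. Its *abductive explanations* are the minimal sets that meet every solution.

**Lemma 1.** A system can be converted in polynomial time into a single equation with the same solutions.

*Proof.* Write the equations as $r_k(x)=0$. Choose an integer $M$ larger than the sum of the absolute values of all coefficients and constants, and take $\sum_k M^k r_k(x)=0$. If $k$ is the first index with $r_k(x)\ne0$, then the sum is not divisible by $M^{k+1}$, so it is nonzero. ∎

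### 4.2 The three-state model

The model $\mathcal M_3$ has states $0,1,2$, sensors $C,F^0,F^1$, and the following tables.

| | $z=0$ | $z=1$ | $z=2$ |
|---|---|---|---|
| $\Pr(Z_0=z)$ | 5/18 | 8/18 | 5/18 |
| $\Pr(Z_{t+1}=0\mid Z_t=z)$ | 2/3 | 0 | 0 |
| $\Pr(Z_{t+1}=1\mid Z_t=z)$ | 4/15 | 2/3 | 0 |
| $\Pr(Z_{t+1}=2\mid Z_t=z)$ | 1/15 | 1/3 | 1 |
| $\Pr(C=1\mid z)$ | 1/3 | 2/3 | 8/9 |
| $\Pr(F^0=1\mid z)$ | 1/3 | 1/6 | 1/18 |
| $\Pr(F^1=1\mid z)$ | 1/6 | 1/3 | 4/9 |
| $\Pr(H=1\mid z)$ | 9/50 | 9/10 | 1/5 |

Note that $\Pr(F^i=1\mid z)=\frac12\Pr(C=i\mid z)$. **Setting A** consists of the instances of $\mathcal M_3$ in which $E$ contains exactly one sensor node at each time. We call both readings $C=i$ and $F^i=1$ *instruction $i$*.

**Lemma 2.** In Setting A the class is determined as follows.

1. Suppose every reading is an instruction. Start a register at $s=1$ and execute the instructions from time $n$ down to time 1, where
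$$0:\ s\mapsto 2s,\qquad 1:\ s\mapsto (s-1)/2.$$
The class is 1 if and only if the final value lies in $(2/3,4/3)$.
2. If some $F$-sensor reads 0, the class is 0.

*Proof.* Put $f(a,b)=(15,\ 3(a+b),\ ab)$. We follow the forward vector, whose entries are the joint probabilities of the current state and the readings so far. Initially it is $f(3,5)/54$.

Write $a'=a+1$ and $b'=b+1$. A transition maps $f(a,b)$ to $(10,\ 2(a'+b'),\ a'b')$. Multiplying by the likelihood of a reading of $C$ gives
$$\tfrac29\, f(2a',2b')\ \text{ for } C=1,\qquad \tfrac49\, f(a'/2,b'/2)\ \text{ for } C=0. \tag{4.1}$$
The reading $F^i=1$ gives half the vector for $C=i$. Finally, a forward vector $f(a,b)$ at time $n$ contributes
$$f(a,b)\cdot\left(\tfrac{16}{25},-\tfrac45,\tfrac35\right)=\tfrac35(a-4)(b-4) \tag{4.2}$$
to $\Pr(H=0,x)-\Pr(H=1,x)$.

*Part 1.* By (4.1), instructions 1 and 0 move the endpoints of the interval $(3,5)$ by $u\mapsto2(u+1)$ and $u\mapsto(u+1)/2$, respectively. By (4.2), the class is 1 exactly when the final interval contains 4. Equivalently, the inverse maps, applied to 4 in reverse order, end in $(3,5)$. Substituting $u=3s+1$ gives the claim.

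*Part 2.* The likelihood of $F^i=0$ is
$$\tfrac12\Pr(C=i\mid z)+\Pr(C=1-i\mid z).$$
Fix one time $t$ with such a reading. Expand every other $F$-reading as a positive combination of $C$-readings. It suffices to show that each resulting term contributes positively to $\Pr(H=0,x)-\Pr(H=1,x)$.

In each term the forward vector at time $t-1$ is a positive multiple of some $f(a,b)$ with $0<a<b\le 5a/3$. This holds initially and is preserved by adding 1 to both endpoints and by scaling. Hence $a'=\mu-h$ and $b'=\mu+h$ with $0<h\le\mu/4$. After time $t$ the vector is a positive multiple of
$$f(2a',2b')+\kappa f(a'/2,b'/2),\qquad \kappa\in\{1,4\}.$$
The later readings multiply both summands by the same positive factor and move all four endpoints by the same increasing affine map. Let $\tau$ be the preimage of 4 under that map. By (4.2), the contribution is a positive multiple of
$$(2\mu-\tau)^2-4h^2+\kappa\big((\mu/2-\tau)^2-h^2/4\big).$$
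Since $(2\mu-\tau)^2+(\mu/2-\tau)^2\ge\frac98\mu^2$, this is at least $\frac98\mu^2-5h^2>0$. ∎

For example, the $C$-readings $0,1,0$ move the interval from $(3,5)$ through $(2,3)$ and $(6,8)$ to $(3.5,4.5)$, so their class is 1. Part 2 protects the description of an instance: instructions recorded by $F$-sensors can never be changed to obtain class 1.

**Theorem 1.** From a system in $m$ variables one can compute in polynomial time an instance of Setting A and disjoint sets $Q_1,\dots,Q_m\subseteq E$, each consisting of four $C$-nodes, such that the flipping sets are exactly the sets $\bigcup_{j\in J}Q_j$ with $J$ a solution.

*Proof.*

**Transformation.** We first rewrite the system. Add variables $\bar x_j$ and equations $x_j+\bar x_j=1$, and call the resulting $G=2m$ variables $p_1,\dots,p_G$. Lemma 1 gives an equivalent equation $\sum_g c_gp_g=c$. All its solutions have $\sum_g p_g=m$.

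Let $L=|c|+\sum_g|c_g|$, and define the nonnegative integers
$$k_g=m(c_g+L),\qquad B=3m(c+Lm)+2m.$$
Then the equation
$$\sum_g(3k_g+2)\,p_g=B \tag{4.3}$$
has the same solutions. Indeed, (4.3) implies that $3m$ divides $2(\sum_g p_g-m)$, whose absolute value is at most $2m$. So (4.3) also forces $\sum_gp_g=m$, and under this condition the two equations are equivalent.

Next we write a program for the register of Lemma 2, listing instructions in order of execution. Let $W_0$ be the empty word, and let
$$W_{2N+1}=1\,W_N\,0,\qquad W_{2N+2}=W_{2N+1}\,1\,0.$$
By induction, $W_N$ subtracts $N$ from the register and has length $O(\log(N+2))$. For bits $p,q$, the word $p\,W_{2k+1}\,q$ acts as follows.

| $(p,q)$ | New value of the register |
|---|---|
| $p\ne q$ | $s-(k+1)-(3k+2)p$ |
| $(0,0)$ | $4s-4k-2$ |
| $(1,1)$ | $(s-4k-5)/4$ |

Let $K=B+\sum_g(4k_g+5)$. Let $R_G$ be the least power of two that is at least $K$, and put $R_g=16^{G-g}R_G$. The program has three parts.

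1. Double the register from 1 to $R_0$.
2. For $g=1,\dots,G$, execute *stage $g$*: run $p_g\,W_{2k_g+1}\,q_g$, and then subtract $\Delta_g=R_{g-1}-R_g-(k_g+1)$.
3. Subtract $R_G-B-1$.

Since $K\le R_g=R_{g-1}/16$, we have $R_{g-1}/2\le\Delta_g\le R_{g-1}$. Also $R_G\ge B+1$, so every subtraction can be done by a word $W_N$.

Lay the program out backwards in time. At the positions of the bits $p_g,q_g$, read sensor $C$. At every other position, which holds a fixed instruction $i$, read $F^i$ and let $e$ have value 1. On the $C$-nodes let $e$ be given by $x_j=0$, $\bar x_j=1$ and $q_g=1-p_g$. The set $Q_j$ consists of the four $C$-nodes in the stages of $x_j$ and $\bar x_j$.

**Polynomial.** The program has length $O(G\log R_0)=O(G(G+\log K))$.

**Correctness.** By Lemma 2, an assignment of class 1 has all $F$-readings equal to 1, and so runs the program for some choice of the bits $p_g,q_g$.

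As long as $p_i\ne q_i$ for all $i\le g$, the register after stage $g$ equals
$$R_g-\sum_{i\le g}(3k_i+2)p_i\ \in\ [R_g-K,\,R_g].$$
If this continues through stage $G$, the final value is the integer $1+B-\sum_g(3k_g+2)p_g$. The class is then 1 exactly when (4.3) holds.

Otherwise, let $g$ be the first stage with $p_g=q_g$.

*Case 1: both bits are 1.* After stage $g$ the register is at most $R_{g-1}/4-\Delta_g<0$. Both instructions keep a negative register negative, so the class is 0.

*Case 2: both bits are 0.* After stage $g$ the register is at least $3R_{g-1}-5K\ge8R_g$. For $s\ge0$, every line of the table gives at least $s/4-K$. So a later stage $i$ that begins with $s\ge8R_{i-1}$ ends with at least
$$2R_{i-1}-K-\Delta_i\ \ge\ R_{i-1}-K\ \ge\ 8R_i.$$
The final value is therefore at least $7R_G$, and the class is 0.

Thus the class is 1 exactly when all $F$-readings are 1, all $p_g\ne q_g$, and (4.3) holds. The zero vector is not a solution of the system, so $e$ has class 0. The assignment belonging to a solution $J$ differs from $e$ exactly on $\bigcup_{j\in J}Q_j$. ∎

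### 4.3 The nearly uniform model

Theorem 1 protects the program through the choice of sensors. With one sensor that is always read, this is no longer possible. Instead we give each variable its own copy of the whole equation. Replacing the equation then requires a change in every copy, and a set that touches every copy will be unstable in any case.

We use six symbols: the digits $-1,0,1$ and the delimiters $[$, $\#$, $]$. Each symbol gets a three-bit name, and each bit of the name is written three times. A bit string is *decoded* by taking the majority of each triple.

A *row* is a word $[u\#v]$, where $u$ and $v$ are nonempty digit strings. A row of a decoded string is *marked* if one of its triples is not constant. Let $\operatorname{val}(u)$ be the value of $u$ in base 2.

**Definition 4.2.** A bit string is *accepted* if it decodes to a sequence of rows $[u_1\#v_1]\cdots[u_k\#v_k]$, with $k\ge1$, such that:

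- (R1) $|u_{j+1}|=|u_j|$ and $u_{j+1}v_{j+1}=v_ju_j$ for all $j<k$;
- (R2) the sum of $\operatorname{val}(u_j)$ over the marked rows $j<k$ equals $\operatorname{val}(u_k)$.

**Lemma 3.** There are a dimension $d$, integer vectors $\lambda,\gamma$ and integer $d\times d$ matrices $A_0,A_1$ such that $g(x)=\lambda A_{x_1}\cdots A_{x_n}\gamma$ is positive for accepted $x$ and negative for all other $x$.

*Proof.* A finite control decodes the string one symbol at a time and checks that it is a sequence of rows. It also remembers whether the current row is marked and whether it is the first.

For a digit string $w$, let $P(w)=4^{|w|}$, and let $c(w)$ be its base-4 value after adding 2 to each digit. The map $c$ is injective, and $c(uv)=c(u)P(v)+c(v)$. We keep integer registers for:

- $c(u),P(u),c(v),P(v)$ and $\operatorname{val}(u)$, for the part of the current row read so far;
- $c(u'),P(u'),c(v')$, for the previous row $[u'\#v']$;
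- the sum $\sigma$ of the values $\operatorname{val}(u_j)$ over the marked rows before the current one.

Every update is an affine map of the registers, selected by the control state and the bit being read.

One further register $\rho$ starts at 0. At the end of each row except the first, we add to it
$$\big(P(u)-P(u')\big)^2+\big(c(u)P(v)+c(v)-c(v')P(u')-c(u')\big)^2.$$
So $\rho$ ends at 0 if (R1) holds, and at a positive integer otherwise. The output is $-1$ if the control rejects the format, and otherwise
$$1-2\rho-2(\sigma-\operatorname{val}(u))^2.$$
This output has the required sign.

Now form the vector consisting of $\rho$ and all monomials of degree at most 4 in the other registers, including the constant 1. For a given control state and input bit, this vector is updated linearly. For a given final control state, the output is linear in it. Take one block of these coordinates for each control state, with only the block of the current state nonzero. This gives $\lambda,A_0,A_1,\gamma$. ∎

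The next lemma is a version of Turakainen's construction [20].

**Lemma 4.** For every rational $0<\varepsilon<1$ there is a model $\mathcal M_\varepsilon$ with $4d$ states and one sensor, with all table entries within a factor $1\pm\varepsilon$ of uniform, in which a complete string of readings has class 1 exactly when it is accepted.

*Proof.* Rename the two bits $\pm1$, and write the matrices of Lemma 3 as $A_x=U+xV$. Put $B_\tau=U+\tau V/\varepsilon$ for $\tau=\pm1$. Scaling $\lambda$, $\gamma$ and both matrices by one positive rational preserves the sign of $g$. We may therefore assume that all entries of $\lambda,\gamma,B_{1},B_{-1}$ lie in $[-1,1]$.

The states are the triples $(i,\sigma,\tau)$ with $1\le i\le d$ and $\sigma,\tau\in\{-1,1\}$. Define
$$\Pr(Z_0=(i,\sigma,\tau))=\frac{1+\varepsilon\sigma\lambda_i}{4d},\qquad \Pr\big((j,\sigma',\tau')\mid(i,\sigma,\tau)\big)=\frac{1+\varepsilon\sigma\sigma'B_{\tau'}(i,j)}{4d},$$
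$$\Pr(x\mid i,\sigma,\tau)=\frac{1+\varepsilon\tau x}{2},\qquad \Pr(H=1\mid i,\sigma,\tau)=\frac{1+\varepsilon\sigma\gamma_i}{2}.$$
These are probability tables with the stated bounds. Let
$$y_t(i)=\sum_{\sigma,\tau}\sigma\Pr(Z_t=(i,\sigma,\tau),x_1,\dots,x_t).$$
Then $y_0=\varepsilon\lambda/d$, and
$$y_t=\frac{\varepsilon}{2d}\,y_{t-1}\sum_{\tau'}B_{\tau'}\frac{1+\varepsilon\tau'x_t}{2}=\frac{\varepsilon}{2d}\,y_{t-1}A_{x_t}.$$
Hence $\Pr(H=1,x)-\Pr(H=0,x)=\varepsilon\, y_n\gamma$ is a positive multiple of $g(x)$. ∎

Fix $\varepsilon$. **Setting B** consists of the instances of $\mathcal M_\varepsilon$ in which $E$ contains all sensor nodes.

**Theorem 2.** From a system in $m$ variables that has at least one solution, one can compute in polynomial time an instance of Setting B and disjoint nonempty sets $Q_1,\dots,Q_m\subseteq E$ of equal size such that:

1. for each solution $J$, every set consisting of one node from each $Q_j$ with $j\in J$ is flipping;
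2. a set $T$ is unstable if and only if $\{j:T\cap Q_j\ne\emptyset\}$ contains a solution.

*Proof.*

**Transformation.** By Lemma 1 we may assume that the system is $\sum_j a_jx_j=b$, where $b\ne0$. Write $a_1,\dots,a_m,b$ as digit strings $w_1,\dots,w_{m+1}$ of equal length. Let $e$ encode $m+1$ unmarked rows, of which row $j$ is
$$[\,w_j\ \#\ w_{j+1}\cdots w_{m+1}w_1\cdots w_{j-1}\,].$$
For $j\le m$, let $Q_j$ be the set of bit positions of row $j$.

**Polynomial.** The string consists of $m+1$ rotated copies of the equation, with nine bits per symbol.

**Correctness.** The string $e$ satisfies (R1). It fails (R2) because $b\neq0$, so its class is 0.

Changing one bit in a row marks that row and leaves the decoded string unchanged. Doing so in the rows of a solution gives an accepted string. This proves part 1 and the "if" direction of part 2.

Conversely, let $X\subseteq T$ be flipping. If $X$ meets all of $Q_1,\dots,Q_m$, we are done, because the system has a solution.

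Otherwise some row $j$ is untouched. It includes both its brackets, so it is also a row of the changed string. By (R1), all rows of the changed string have the same length. The untouched row is therefore still row $j$ of $m+1$ rows. Moreover, (R1) determines both the successor and the predecessor of any row. Hence the changed string decodes to the same symbols as $e$.

By (R2), the marked rows among the first $m$ now form a solution. Each of them meets $X$. ∎

### 4.4 From systems to explanations

For a set $J$ of variables, call $\bigcup_{j\in J}Q_j$ the *union over $J$*. Call a set consisting of one node from each $Q_j$ with $j\in J$ a *selection from $J$*.

**Lemma 5.** In the instance of Theorem 1, the contrastive explanations are the unions over the contrastive explanations of the system. The abductive explanations are the selections from its abductive explanations. The same holds for the instance of Theorem 2 with unions and selections interchanged.

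*Proof.* In Theorem 1, $T$ is unstable exactly when $\{j:Q_j\subseteq T\}$ contains a solution. So $S$ is sufficient exactly when $\{j:Q_j\cap S\ne\emptyset\}$ meets every solution.

In Theorem 2, $T$ is unstable exactly when $\{j:Q_j\cap T\ne\emptyset\}$ contains a solution. So $S$ is sufficient exactly when $\{j:Q_j\subseteq S\}$ meets every solution.

Taking minimal sets gives the four claims. ∎

Since the $Q_j$ have equal size, the problems of confirming an explanation, finding one and finding a smallest one all reduce from solvable systems to either setting. A known solution also gives a known flipping set.

## Chapter 5. Contrastive explanations

### 5.1 Defining the problems

**Definition 5.1. Explanation problems**

**Instance:** A length $n$, an evidence set $E$ and evidence $e$ for the fixed model.

- **Confirmation:** Is a given set $S\subseteq E$ an explanation?
- **Any:** Output an explanation, or report that there is none.
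- **Smallest:** Given $k$, is there an explanation of size at most $k$?
- **Number:** Output the number of explanations.
- **All:** List all explanations.

### 5.2 Complexity

We use a standard translation of a 3-CNF formula $\varphi$ into a system $\mathcal S(\varphi)$. Each variable $v$ gives two unknowns with $v+\bar v=1$, one for each literal. Each clause $\ell_1\vee\ell_2\vee\ell_3$ gives four new unknowns and the equations
$$s+\bar s=1,\qquad s'+\bar s'=1,\qquad \ell_1+\ell_2+\ell_3+s+2s'=4.$$
Write the result as $Ax=b$. The matrix $A$ is nonnegative and has no zero column. Every solution in nonnegative integers is a 0/1 vector. The solutions all have the same size and correspond bijectively to the satisfying assignments of $\varphi$.

Adding one unknown $y$ gives two systems that are always solvable.

- $\mathcal S^{+}(\varphi)$ is $Ax+by=b$. Its only additional solution is $\{y\}$.
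- $\mathcal S^{*}(\varphi)$ is $Ax+(b-A\mathbf 1)y=b$. Its only additional solution is the set of all unknowns.

Indeed, $y=1$ gives $Ax=0$ in the first system and $A(\mathbf 1-x)=0$ in the second.

**Theorem 3.** For contrastive explanations, in each of Settings A and B:

1. Confirmation is co-NP-complete, Any is NP-hard, and Smallest is NP-complete.
2. Number is #P-hard.
3. All has no output-polynomial algorithm unless P = NP.

These statements remain true when a flipping set is supplied. In Setting A, deciding whether a contrastive explanation exists is NP-complete.

*Proof.*

**Membership.** A set is a contrastive explanation exactly when it is flipping and none of its proper subsets is. This is a co-NP condition. A flipping set of size at most $k$ certifies Smallest, and any flipping set certifies existence.

**Existence.** Apply Theorem 1 to $\mathcal S(\varphi)$. A flipping set exists exactly when $\varphi$ is satisfiable.

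**Confirmation, Any and Smallest.** If $\varphi$ is unsatisfiable, the set of all unknowns is the only contrastive explanation of $\mathcal S^*(\varphi)$. If $\varphi$ is satisfiable, every contrastive explanation is a proper subset of it. Lemma 5 gives the three hardness claims.

**Number.** Suppose $\varphi$ has $N$ satisfying assignments, and let $h$ be half the number of unknowns of $\mathcal S(\varphi)$. The contrastive explanations of $\mathcal S^+(\varphi)$ are $\{y\}$ and $N$ sets of size $h$. By Lemma 5, the instance has $1+N$ contrastive explanations in Setting A. In Setting B it has $r+r^hN$, where $r=|Q_y|$. Either count determines $N$.

**All.** Use $\mathcal S^+(\varphi)$ again. If $\varphi$ is unsatisfiable, the instance has at most $|E|$ explanations, all contained in $Q_y$. Otherwise it has one that is not contained in $Q_y$.

Run an output-polynomial algorithm for the polynomial time allowed for an output of $|E|$ sets. The formula is unsatisfiable exactly when the algorithm halts within that time and lists only subsets of $Q_y$.

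Both $\mathcal S^*$ and $\mathcal S^+$ have a known solution, so the reductions for parts 1–3 can supply a flipping set. ∎

For Confirmation, three states and full observation can be combined.

**Corollary 1.** Confirmation of contrastive explanations is co-NP-complete for $\mathcal M_3$ with the single sensor $C$, read at every time.

*Proof.* In the instance built from $\mathcal S^*(\varphi)$, replace each reading $F^i=1$ by $C=i$. The set to be confirmed consists of the original $C$-nodes. By Lemma 2, the replacement does not affect which of its subsets are flipping. ∎

The existence result does not extend to Setting B unless P = NP. There the answer depends only on $n$, and no unary language is NP-hard unless P = NP [5].

## Chapter 6. Abductive explanations

### 6.1 Complexity

**Theorem 4.** For abductive explanations, in each of Settings A and B:

1. Confirmation is $D^P$-complete, Any is NP-hard, and Smallest is $\Sigma_2^p$-complete.
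2. Number is #P-hard.
3. All has no output-polynomial algorithm unless P = NP.

*Proof.*

**Membership.** Sufficiency is in co-NP. The condition that no set $S\setminus\{i\}$ with $i\in S$ is sufficient is in NP. So Confirmation is in $D^P$. Guessing a sufficient set of size at most $k$ puts Smallest in $\Sigma_2^p$.

**Any and All.** If $\varphi$ is unsatisfiable, $\{y\}$ is the only abductive explanation of $\mathcal S^+(\varphi)$. Otherwise every abductive explanation properly contains $\{y\}$. By Lemma 5, one explanation of the instance decides satisfiability. The argument for All is then the same as in Theorem 3.

**Confirmation.** Given formulas $\varphi_0,\varphi_1$ and a new variable $v$, convert $(v\wedge\varphi_1)\vee(\neg v\wedge\varphi_0)$ into a 3-CNF formula $\chi$ by adding variables for its gates. In $\mathcal S^+(\chi)$:

- $\{y,v\}$ meets every solution exactly when $\varphi_0$ is unsatisfiable;
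- $\{y\}$ meets every solution exactly when both formulas are unsatisfiable;
- $\{v\}$ misses the solution $\{y\}$.

So $\{y,v\}$ is an abductive explanation exactly when $\varphi_0$ is unsatisfiable and $\varphi_1$ is satisfiable. Lemma 5 gives $D^P$-hardness.

**Smallest.** Let $\psi(p,z)$ be a formula with $p\in\{0,1\}^k$ and $k\ge1$. Call $p$ *blocking* if $\psi(p,z)$ is false for every $z$. Deciding whether a blocking vector exists is $\Sigma_2^p$-complete. As is usual for shortest implicants [21], we use two variables for each coordinate of $p$.

*Transformation.* By adding gate variables, convert
$$\bigvee_{i=1}^k(\alpha_i\wedge\beta_i)\ \vee\ \Big(\bigwedge_{i=1}^k(\alpha_i\ne\beta_i)\wedge\psi(\alpha,z)\Big) \tag{6.1}$$
into a 3-CNF formula $\chi$. In $\mathcal S^+(\chi)$, replace each unknown other than $y$, the $\alpha_i$ and the $\beta_i$ by a sum of $k+1$ new unknowns, its *copies*. The only solution with $y=1$ is still $\{y\}$. In every other solution, the sums form a nonnegative integer solution of $\mathcal S(\chi)$ and hence describe a satisfying assignment. The construction takes polynomial time.

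*Correctness.* Let $S$ meet every solution and have size at most $k+1$. It contains $y$, so it misses at least one copy of each replaced unknown.

For each $i$, formula (6.1) is satisfied when $\alpha_i=\beta_i=1$ and all other $\alpha_j,\beta_j$ are 0. This extends to a solution that uses only copies outside $S$. So $S$ contains $\alpha_i$ or $\beta_i$. Consequently $S$ consists of $y$ and exactly one member of each pair.

For any set $S$ of this form, put $p_i=1$ if $\beta_i\in S$ and $p_i=0$ otherwise. A solution disjoint from $S$ cannot satisfy any term $\alpha_i\wedge\beta_i$. It must satisfy the second part of (6.1), which forces $\alpha=p$. Conversely, every $z$ with $\psi(p,z)$ true gives a solution disjoint from $S$. Thus $S$ meets every solution exactly when $p$ is blocking.

The system therefore has no abductive explanation of size at most $k$, and those of size $k+1$ correspond bijectively to the blocking vectors. Lemma 5 gives $\Sigma_2^p$-hardness.

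**Number.** Counting blocking vectors is #P-hard, already when there are no variables $z$. Take the system just constructed. Suppose it has $m$ unknowns and $N_j$ abductive explanations of size $j$.

For $t\ge1$, give each unknown $t-1$ new unknowns that are required to equal it. An abductive explanation of the enlarged system is obtained from one of the original system by choosing, for each member, one of its $t$ equal unknowns. By Lemma 5, the resulting instance has
$$\sum_{j=0}^m N_j(ct)^j$$
abductive explanations, where $c=4$ in Setting A and $c=1$ in Setting B. Interpolating from $t=1,\dots,m+1$ gives $N_{k+1}$, the number of blocking vectors. ∎

In [4], abductive Confirmation comes with the promise that the given set is sufficient. Under that promise the problem is in NP, and the reduction above with an unsatisfiable $\varphi_0$ shows that it is NP-hard.

### 6.2 Compilation

In Setting B there is only one classifier of each length, so one might hope to do the hard work in advance.

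**Corollary 2.** Unless NP ⊆ P/poly, the unrollings of $\mathcal M_\varepsilon$ have no polynomial-size representations from which one abductive explanation of any given bit string can be computed in polynomial time. The same holds for contrastive explanations. No limit is placed on the time spent building the representations.

*Proof.* The reductions for Any map a formula to a bit string of polynomial length. Supplying the representations for all lengths up to that polynomial as advice would put 3-SAT in P/poly. ∎

## Chapter 7. Two hidden states

### 7.1 Algorithm

The following argument combines interval propagation [7] with the usual treatment of monotone classifiers [13]. We include it to show that three states are needed for Confirmation, Any and Smallest to be hard.

**Theorem 5.** For models with two hidden states and positive sensor probabilities, Confirmation, Any and Smallest can be solved in polynomial time for both types of explanation, even when the tables are part of the input.

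*Proof.* Process the transitions and readings one at a time, and let $p$ be the current posterior probability of state 1. A reading with likelihood ratio $\theta>0$ maps $p$ to $\theta p/(\theta p+1-p)$, which is nondecreasing in both $p$ and $\theta$. A transition, and the final step to $H$, apply affine maps that do not depend on the readings.

The final posterior is therefore monotone in each likelihood ratio, in a direction that does not depend on the other readings. So each node of $E$ has a reading that is always at least as favourable to the opposite class as its other reading. Let $D$ be the set of nodes at which $e$ differs from that reading. Then $T$ is unstable exactly when $T\cap D$ is flipping. This test solves Confirmation for both types.

For each $j$, maintain the least and greatest values of $p$ obtainable by changing exactly $j$ of the nodes of $D$ processed so far, together with sets that attain them. Every update is monotone, so the new extremes arise from the old ones.

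At the end we know, for each $j$, whether some $j$-element subset of $D$ is flipping and whether some such subset is not. A smallest flipping subset is a smallest contrastive explanation. The complement in $D$ of a largest non-flipping subset is a smallest abductive explanation. ∎

### 7.2 An overview of complexities

| Problem | Contrastive, Settings A and B | Abductive, Settings A and B | Two states, both types |
|---|---|---|---|
| Confirmation | co-NP-complete | $D^P$-complete | polynomial |
| Any | NP-hard | NP-hard | polynomial |
| Smallest | NP-complete | $\Sigma_2^p$-complete | polynomial |
| Number | #P-hard | #P-hard | not treated |
| All | not output-polynomial unless P = NP | not output-polynomial unless P = NP | not treated |

## Chapter 8. Conclusion

The hardness of explaining Bayesian network classifiers persists when the graph is a tree and all probability tables are fixed. Our upper bounds use only that the evidence is binary and that classification takes polynomial time. For Confirmation and Smallest, each of our two models is therefore as hard to explain as any polynomial-time classifier on binary inputs.

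These are worst-case results about exact explanations, and the reductions use posteriors exponentially close to $1/2$. They do not establish hardness under a promised margin. The model $\mathcal M_3$ has zero transition probabilities and, apart from Corollary 1, uses a choice of sensor at each time. The model $\mathcal M_\varepsilon$ needs neither, but has many states. We leave open whether one positive, fully observed model with three states makes all the problems hard.
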